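# Capacitated Online Clustering with k or (1+ε)k Clusters, Given a Cost Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacities are imposed on a clustering so that $k$ clusters share the load evenly. Existing online algorithms for capacitated $k$-median and $k$-means respect the capacities but open many more than $k$ clusters. We show that this surplus can be removed when an upper bound $W$ on the optimal cost is known and the center of a cluster may move. Points arrive in adversarial order from any metric space, assignments are irrevocable, and the common capacity is never exceeded. For every $\ell_p$ objective and every $0\le s<k$, our deterministic algorithm uses at most $k+s$ clusters and has cost $O\big((k/(s+1))^{2+3/p}\big)W$. Thus $(1+\varepsilon)k$ clusters give cost $\mathrm{poly}(1/\varepsilon)W$, and $k$ clusters give cost $\mathrm{poly}(k)W$, even when all of them must end up exactly full. For $k\ge 8(s+1)$, cost $\Omega(k/(s+1))W$ is unavoidable, even for randomized algorithms on the line. For $k$-center we match this bound, and the centers never move.

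**Keywords:** Capacitated Clustering, Balanced Clustering, Online Algorithm, Irrevocable Assignment

## 1 Introduction

A firm with $k$ salespersons must give each new customer to one of them at once. Nobody can handle more than $\gamma$ customers, customers cannot be transferred later, and each salesperson's customers should be similar. Gupta et al. [6] use this example to motivate capacitated online clustering. Their algorithms follow Liberty et al. [11] and Meyerson [13], and open a point as a center with probability proportional to its distance from the nearest vacant center.

These algorithms open a number of centers $k_{\texttt{actual}}$ that can be far above the target $k$. The bounds stated in [6] grow with the length of the stream and the range of distances. In their experiments, the fully online algorithm opens about 540 centers on the Adult data for a target of two. Clusters designed for a load of $n/k$ are then nearly empty on average. We therefore ask: **can an online algorithm respect hard capacities with $k$, or nearly $k$, clusters?**

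Two concessions are needed before the answer can be yes, as Section 6 recalls. The algorithm must know the scale of the optimal cost. For $k$-median and $k$-means, a center must also not be tied to the first point of its cluster. We thus work in the model of Moseley et al. [14], where a budget $W$ is given and what is irrevocable is the cluster label of each point. In the example, a salesperson may change office but never loses a customer. The algorithms of [6] make neither concession, so our results concern a different model from theirs.

Capacities create two difficulties in this model. Points that overflow from one region take up room needed by another, so errors can cascade. Also, when $n=k\gamma$, almost every cluster must eventually fill up, although the adversary decides where the later points arrive. Our algorithm, `BOCA`, overcomes both. Our **contributions**, all in this budgeted model with a common capacity, are as follows.

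1. For any $0\le s<k$, `BOCA` opens at most $k+s$ clusters and never exceeds a capacity (Theorem 9). It is deterministic, runs in polynomial time and does not know $n$. With $s=0$ and $n=k\gamma$, it splits the stream into $k$ parts of exactly equal size.

2. Its $\ell_p$ cost is $O\big((k/(s+1))^{2+3/p}\big)W$ (Theorem 10). For $k$-median, this is $O(\varepsilon^{-5})W$ with $(1+\varepsilon)k$ clusters and $O(k^5)W$ with $k$ clusters. The bounds do not depend on $n$, $\gamma$, the dimension or the aspect ratio.

3. For every $p$ and $k\ge8(s+1)$, any algorithm with $k+s$ clusters has cost $\Omega(k/(s+1))W$ on some stream (Theorem 11). The optimal ratio in this range is therefore $(k/(s+1))^{\Theta(1)}$. We do not determine the exponent for finite $p$.

4. For $k$-center, `BOCA` attains the optimal order $k/(s+1)$. Here each center can be a data point fixed on arrival, as in [6].

**Organization:** Section 2 discusses earlier work, and Section 3 sets up the notation. Section 4 presents a subroutine and Section 5 the main algorithm. Section 6 proves the lower bound, and Section 7 lists open problems.

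## 2 Related Work

**Offline capacitated clustering:** Li [9] gave the first constant approximation for uniform capacitated $k$-median with $(1+\varepsilon)k$ centers. The natural linear program has an unbounded gap in this regime. Li [10] improved the ratio to $O(\varepsilon^{-2}\log(1/\varepsilon))$ for general soft capacities, and Dai and Li [2] obtained $O(\varepsilon^{-5})$ for general hard capacities. These algorithms round strengthened linear programs. We borrow their distinction between light components, where centers must be counted exactly, and heavy ones, which can afford an extra center.

**Streaming capacitated clustering:** Esfandiari et al. [3] build a coreset in one pass. Points are assigned only after the stream ends.

**Online clustering:** The algorithms of [6, 11] fix centers on arrival and open additional ones. The closest work to ours is that of Moseley et al. [14] on uncapacitated $k$-median with $k$ labels and a budget. They achieve ratio $O(k^53^k)$ and prove a deterministic lower bound of $\Omega(k)$. They also point out that a label may be opened only when every solution within the budget needs it. We use this principle in both of our bounds. Cohen [1] treats size constraints, with stochastic arrivals and delayed assignments. We know of no earlier bounded ratio for hard capacities with $k$ or $(1+\varepsilon)k$ irrevocable clusters in adversarial order.

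**Other works:** In online matching and transportation [7, 8], the capacitated servers are given in advance, whereas we must also place them. Our dense points are a discretization of the radii of Mettu and Plaxton [12]. Our cost analysis uses the farthest-first traversal of Gonzalez [5].

## 3 Preliminaries

Let $X$ be a stream of $n$ points in a metric space with distance $d$. Distinct points may share a location, and $B(x,r)$ denotes a closed ball. A *clustering* partitions $X$ into clusters of at most $\gamma\in\mathbb N$ points and gives each cluster a center in the space.

**Definition 1** (Objective Cost)**.** *For $p\in[1,\infty]$, the cost of a clustering is the $\ell_p$ norm of the vector of distances from the points to their centers.*

The cases $p=1,2,\infty$ are $k$-median, the square root of $k$-means, and $k$-center. Replacing each center by the nearest member of its cluster at most doubles the cost.

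**Definition 2** (Budgeted Online Problem)**.** *The algorithm receives $k,\gamma,p$, an integer $0\le s<k$ and a budget $W>0$. It is promised that some clustering with at most $k$ clusters has cost at most $W$. It must give each point a permanent label on arrival, using at most $k+s$ labels, each at most $\gamma$ times. It may choose the centers at the end. It has ratio $\rho$ if its (expected) cost is at most $\rho W$ on every such stream.*

The *load* of a label is its number of points. A label is *vacant* if its load is below $\gamma$, and *full* otherwise. For the analysis, fix a *reference* clustering that fulfils the promise. Let $c^*(x)$ be the reference center of $x$, and let $d^*(x)=d(x,c^*(x))$.

**Parameters.** Put $\sigma=s+1$, $L=\lceil16k/\sigma\rceil$ and $\Lambda=150L$. For $j\ge 0$, define the lengths
$$D_j=\Lambda^jD_0,\qquad R_j=30LD_j,\qquad\text{so that } D_{j+1}=5R_j .$$
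For finite $p$, put
$$f=\frac{8W^p}{\sigma},\qquad \tau_0=\frac{\gamma}{14L^3},\qquad D_0=\Big(\frac f{\tau_0}\Big)^{1/p},\qquad \tau_j=\frac f{D_j^p},$$
and let $J\ge0$ be the first index with $\tau_J<1$. For $p=\infty$, put $J=0$, $D_0=W$ and $\tau_0=1/(14L^3)$. The *levels* are $0,\dots,J$. Note that $\tau_j\ge1$ and $\tau_{j+1}\le\tau_j/\Lambda$ for $j<J$.

**Weights.** Give each reference center weight $1$. Give each data point weight $d^*(x)^p/f$, or $0$ if $p=\infty$. The data points weigh at most $\sigma/8$ together, so the total weight is at most $2k$. Moreover,
$$d^*(x)>D_j\ \Longrightarrow\ x\text{ has weight greater than }1/\tau_j. \tag{1}$$
For $S\subseteq X$, let $\kappa_j(S)$ be the weight of the points of $S$ plus the number of reference centers within $D_j$ of $S$. It is monotone in $j$ and $S$, and additive over sets that are more than $2D_j$ apart.

**Cells.** A point $x$ is *$j$-dense* if, when it arrives, $B(x,2D_j)$ contains more than $\tau_j$ of the points seen so far, counting $x$. Otherwise it is *$j$-sparse*. A $j$-dense point is dense at all higher levels, and every point is $J$-dense.

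Join two $j$-dense points that have arrived if their distance is at most $10D_j$. The connected components are the *$j$-cells*. A new $j$-dense point forms its cell by merging zero or more earlier $j$-cells, called the *predecessors* of that cell. The current $(j-1)$-cells inside a $j$-cell are its *children*.

A $j$-dense point is a *$j$-marker* if no earlier $j$-marker lies within $10D_j$ of it. Every $j$-cell contains a $j$-marker.

**Lemma 1.**

*(a) The balls of radius $3D_j$ around the $j$-markers are disjoint, and each has weight at least $1$.*

*(b) A ball of radius $D_j$ contains at most $\tau_j$ points that are $j$-sparse. A set $S\subseteq X$ contains at most $\tau_j\kappa_j(S)$ such points.*

*Proof.* (a) Markers are more than $10D_j$ apart. If no reference center lies within $3D_j$ of a marker $x$, then all points in $B(x,2D_j)$ have $d^*>D_j$. There are more than $\tau_j$ of them, so (1) gives the claim.

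(b) The last sparse point of the ball sees all the others within distance $2D_j$. For $S$, apply this around each reference center within $D_j$ of $S$, and apply (1) to the remaining points. □

**Lemma 2.** *If a $j$-cell $S$ has fewer than $L$ $j$-markers, its diameter is at most $R_j$. Otherwise, every $x\in S$ has $L$ $j$-markers within distance $R_j$.*

*Proof.* Each point of $S$ is within $10D_j$ of a marker in $S$. Hence the markers of $S$ are connected by steps of length at most $30D_j$. In the first case, the diameter is at most $20D_j+30(L-2)D_j$. In the second, a breadth-first search from a marker near $x$ finds $L$ markers within $10D_j+30(L-1)D_j$ of $x$. □

## 4 Hub Selection Algorithm (HUB)

A region of weight $L$ can afford a partly filled label, since there are at most $2k/L\le\sigma/8$ disjoint regions of this kind. We keep such labels at *hubs*. A hub $h$ has a position $z_h$ and a level $\ell_h$. The same region may be discovered repeatedly at finer scales, and Algorithm 1 then moves the existing hub.

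**Algorithm 1** `HUB`$(x,j)$

1. Give each hub $h$ the key $i_h=\max(\ell_h,j)$. Call $h$ eligible if $d(x,z_h)\le10R_{i_h}$.
2. If no hub is eligible, create a hub with position $x$ and level $j$, and return it.
3. Choose an eligible hub $h$ of least key, breaking ties by least distance to $x$.
4. If $\ell_h>j$, set $z_h\leftarrow x$ and $\ell_h\leftarrow j$. Return $h$.

### 4.1 Theoretical Results

**Lemma 3.** *The returned hub has level at most $j$ and lies within $10R_j$ of $x$. After any sequence of calls, the balls $B(z_h,2R_{\ell_h})$ are pairwise disjoint.*

*Proof.* The first statement is immediate. For the second, we maintain the following invariant for distinct hubs $g,h$:
$$d(z_g,z_h)>\begin{cases}10R_{\ell_g}&\text{if }\ell_g=\ell_h,\\[2pt] 5R_{\ell_g}-10\sum_{\ell_h<i<\ell_g}R_i&\text{if }\ell_g>\ell_h.\end{cases}$$
Both bounds are at least $4R_{\ell_g}$, which gives disjointness. Suppose that $h$ moves from level $\ell$ to position $x$ and level $j<\ell$. We treat creation as the case $\ell=\infty$. Let $g$ be another hub.

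**Case 1:** $\ell_g<\ell$. The key of $g$ was less than $\ell$, so $g$ was not eligible. Thus $d(x,z_g)>10R_{\max(\ell_g,j)}$, which suffices for any order of the two levels.

**Case 2:** $\ell_g=\ell$. The two hubs were more than $10R_\ell$ apart. The choice of $h$ shows that $x$ was no closer to $g$ than to $h$. Hence $d(x,z_g)>5R_\ell$.

**Case 3:** $\ell_g>\ell$. The distance falls by at most $10R_\ell$, and the sum in the invariant gains the index $i=\ell$. □

## 5 Budgeted Online Capacitated Algorithm (BOCA)

Each label has a *level* and a *position*, which is a data point. The final position is the center of the cluster. The level limits how far the label may still move. A $j$-cell $S$ *owns* the labels of level at most $j$ positioned in $S$, and $N(S)$ denotes their number.

When a point arrives, its cells are classified from the lowest level upwards, before the point is assigned. Its $j$-cell $S$ is *heavy* if one of the following holds, and *light* otherwise.

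- **(H0)** $S$ contains a set already declared a heavy cell at some level $i\le j$.
- **(H1)** $S$ contains at least $L$ $j$-markers.
- **(H2)** $N(S)\ge L$.
- **(H3)** $j\ge1$, and $S$ contains at least $L$ $(j-1)$-markers or at least $L\tau_{j-1}$ points that are $(j-1)$-sparse.

A *$j$-patch* is an inclusion-maximal set among those that have so far been light $j$-cells. A patch is either a current light cell or has been absorbed into a heavy cell. In the latter case it is *frozen*, and it remains a patch forever. A $j$-patch *stores* the labels of level exactly $j$ positioned in it.

A light cell asks for a label only when its size shows that the reference clustering needs one as well, or pays for its absence. Until then it passes its overflow upwards. Heavy cells use hubs. In both cases, `FETCH` reuses a nearby label of higher level when it can.

**Algorithm 2** `BOCA`, on the arrival of $x$

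```
 1  update dense points, markers and cells; classify the cells of x
 2  for j = 0,...,J such that x is j-dense, until x is assigned:
 3      S ← the j-cell of x
 4      if S is light:
 5          if S owns a vacant label: assign x to it
 6          else if |S| > γ·N(S) + τ_j: assign x to FETCH(x, j)
 7          else: S exports x, and the loop continues
 8      else if j = 0 and a 0-patch within 4·D_0 of x stores a vacant label:
 9          assign x to that label
10      else:
11          h ← HUB(x, j)
12          if h holds no label: h takes FETCH(z_h, ℓ_h)
13          assign x to the label of h; if it is now full, h releases it

FETCH(y, i):
    if for some ℓ > i an ℓ-patch within 4·D_ℓ of y stores a vacant label:
        take such a label with ℓ least
    else: open a new label
    give the label position y and level i, and return it
```

A label held by a hub shares the hub's position and level. A released label stays where it is. We say that $x$ is *served at level $j$* if the loop stops at $j$. Only vacant labels receive points, so no capacity is exceeded. There are $O(1+\log\gamma)$ levels, and the running time is polynomial.

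### 5.1 Theoretical Results

We first control the overflow (Lemmas 5 and 6) and compare our labels with the reference clustering (Lemmas 7 and 8). We then bound the number of clusters and the cost. A *step* is the processing of one point.

**Lemma 4.**

*(a) An $i$-cell contained in a light $j$-cell, with $i\le j$, is light. A $j$-patch has diameter at most $R_j$, and distinct $j$-patches are more than $10D_j$ apart.*

*(b) Let $y$ be $\ell$-dense. An $\ell$-patch within $4D_\ell$ of $y$ equals the $\ell$-cell of $y$ if that cell is light, and is frozen otherwise.*

*(c) Once taken by a hub, a label is never stored in a patch or owned by a light cell. Every other label is stored in a patch.*

*(d) A label owned by a light $j$-cell remains owned by the $j$-cells that succeed it, as long as they are light. Apart from mergers, a light cell gains labels only when one of its points executes line 6.*

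*(e) No label enters the store of a frozen patch. Labels stored in a frozen patch of level at least $1$ receive no points.*

*Proof.* (a) The first two claims follow from (H0), (H1) and Lemma 2. Suppose that points of two $j$-patches are within $10D_j$. When the later point arrived, its $j$-cell was light and contained both points. The sets that have been $j$-cells form a laminar family, so the two patches coincide.

(b) The patch lies in the $\ell$-cell of $y$.

(c) The position of a hub of level $\ell$ was in a heavy $\ell$-cell on arrival. By (a), it never lies in a light cell of level $\ell$ or higher. Any other label was last placed by line 6, in a light cell.

(d) By (a), the label is stored in a light cell $S'$ inside the given one. By (b), only a call `FETCH`$(y,i)$ with $y\in S'$ can move it, and this lowers its level. The second claim follows from (c).

(e) A label's new position is the arriving point or a hub position, and neither lies in a frozen patch of the label's new level. By (a), no light cell owns a label stored in a frozen patch. So only line 9 can assign to such a label. □

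For a light $j$-cell $S$, let $m(S)$ be its number of $j$-markers. Define its *excess* by
$$e(S)=(\text{total load of the labels owned by }S)-|S| .$$
The next lemma shows that overflow does not compound across cells or levels.

**Lemma 5.** *No point is exported at level $J$, so every point is assigned. At the end of every step:*

*(a) every light $j$-cell satisfies $-m(S)\tau_j\le e(S)\le7L\tau_j$;*

*(b) for $j\ge1$, the labels stored in a $j$-patch have total load at most $3L\tau_{j-1}<\gamma$, and so are all vacant.*

*Proof.* **Top level.** We show by induction on the steps that light $J$-cells have excess $0$. Suppose that the $J$-cell $S$ of the new point $x$ is light. By Lemma 4(a,b), any label fetched for $x$ is new or already owned by $S$. If $x$ reaches level $J$ and finds no vacant label, then $\gamma N(S)=|S|-1$. Line 6 then applies, because $\tau_J<1$. In every case $x$ joins a label owned by $S$, and $e(S)=0$. If $S$ is heavy, it does not export $x$. Light $J$-cells that do not contain $x$ are unaffected.

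**Lower bound.** We again use induction on the steps. By Lemma 4(d), the excess of a light cell not containing $x$ cannot fall. Let $S$ be the $j$-cell of $x$, and suppose that it is light. If $x$ is served at level at most $j$, it joins a label owned by $S$. Then $e(S)$ is at least the total excess of the predecessors of $S$, which is at least $-m(S)\tau_j$. Otherwise $S$ exports $x$. All its labels are then full, and at the end of the step
$$e(S)=\gamma N(S)-|S|\ge-\tau_j . \tag{2}$$

**Upper bound.** We use downward induction on the level. Let $j<J$, and assume the upper bound at all levels above $j$.

Consider a light cell $P$ of level $\ell>j$, with children $S_1,\dots,S_r$. Let $a(P)$ be the load of the labels it stores, and $b(P)$ its number of $(\ell-1)$-sparse points. Then $e(P)=a(P)+\sum_ie(S_i)-b(P)$. Since (H3) fails, $b(P)<L\tau_{\ell-1}$ and $\sum_im(S_i)<L$. Together with the lower bound, this gives
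$$a(P)+\sum_i\max(e(S_i),0)\le7L\tau_\ell+2L\tau_{\ell-1}\le3L\tau_{\ell-1}. \tag{3}$$
By Lemma 4(e), part (b) follows for all levels above $j$.

Now let $S$ be a light $j$-cell at the end of step $t$. If its $(j+1)$-cell is light, (3) bounds $e(S)$. Suppose that this cell is heavy. Since $S$ has diameter at most $R_j$, it meets at most one $(j+1)$-patch $P$, which is frozen. Let $t_0$ be the last step after which $P$ was a light cell, and put $t_0=0$ if there is no such $P$.

For $t_0\le u\le t$, let $E_u$ be the total excess, after step $u$, of the $j$-cells contained in $S$. All points of $S$ that arrived by step $t_0$ are within $R_j$ of $P$, and hence belong to $P$. Thus (3) gives $E_{t_0}\le3L\tau_j$.

In the later steps, no point of $S$ lies in a light cell of level above $j$. So no point outside $S$ joins a label counted in $E_u$. A point of $S$ adds one to the size and at most one to the load. Therefore $E_u$ can grow only by the loads of labels fetched from levels $\ell>j$.

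These labels come from frozen $\ell$-patches within $4D_\ell$ of $S$. There is at most one such patch for each $\ell$, because $8D_\ell+R_j<10D_\ell$. By (b) and Lemma 4(e),
$$e(S)=E_t\le3L\tau_j+\sum_{\ell>j}3L\tau_{\ell-1}\le7L\tau_j .\qquad\square$$

**Lemma 6.** *At most $27L^2\tau_j$ points of a $j$-patch $P$ are exported at level $j$.*

*Proof.* We may assume $j<J$, so $\tau_j\ge1$. For $x\in P$, let $S_x$ be its $j$-cell at the end of its step. Under the predecessor relation, these cells form a tree with root $P$.

A leaf consists of a single marker. So there are fewer than $L$ leaves, and fewer than $L$ cells with two or more predecessors. By (H2), a light cell owns at most $L$ labels at the end of a step. Lemma 4(d) then shows that at most $L$ cells of the tree own more labels than their predecessors together.

Every other cell has exactly one predecessor, the same number of labels, and one more point. Hence the tree splits into at most $3L$ paths, along each of which $\gamma N(S_x)-|S_x|$ strictly decreases. If $x$ is exported, this integer lies in $[-\tau_j,7L\tau_j]$, by (2) and Lemma 5(a). That happens at most $9L\tau_j$ times on each path. □

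**Lemma 7.** *Every light $j$-cell $S$ satisfies $N(S)\le\kappa_j(S)$. The same holds, at the time of classification, for any $j$-cell whose predecessors are all light.*

*Proof.* We use induction on time. Predecessors are more than $10D_j$ apart, so merging preserves the inequality. It remains to consider line 6, executed by $x$ in a light $j$-cell $S$ that owns $N$ labels before the call.

Let $q$ be the number of reference centers within $D_j$ of $S$. If $q>N$, then $\kappa_j(S)\ge N+1$. Otherwise, the reference capacities allow at most $q\gamma$ points of $S$ to have $d^*\le D_j$. The number of the others exceeds
$$(N-q)\gamma+\tau_j\ge(N-q+1)\tau_j .$$
By (1), we again have $\kappa_j(S)\ge N+1$.

Now take the light cells $P$ of $x$ at levels $i>j$, in increasing order. If the label was fetched from a level at most $i$, then $P$ owned it already, by Lemma 4(a,b). Otherwise $P$ stores no vacant label, since `FETCH` prefers low levels. By Lemma 5(b), it then stores no label at all. Summing over its children $S'$ gives
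$$N(P)=\sum_{S'}N(S')\le\sum_{S'}\kappa_{i-1}(S')\le\kappa_i(P).\qquad\square$$

**Lemma 8.** *At most $\sigma/8$ hubs are created.*

*Proof.* We show that $B(x,2R_j)$ has weight at least $L$ whenever $x$ lies in a heavy $j$-cell $S$. If $S$ has at least $L$ $j$-markers, this follows from Lemmas 1(a) and 2.

Otherwise $S\subseteq B(x,R_j)$. Follow (H0) back to a heavy $i$-cell $S'\subseteq S$, with $i\le j$, for which (H0) failed. If $S'$ was declared heavy because of its markers, apply Lemma 1(a). If the cause was its sparse points, apply Lemma 1(b). If the cause was (H2), apply Lemma 7. In each case, weight at least $L$ lies within $3D_j$ of $S'$, and so in $B(x,2R_j)$.

Lemma 3 now bounds the number of hubs by $2k/L\le\sigma/8$. □

To count the labels, we treat the regions that end with a vacant label separately. There Lemma 7 matches labels with reference centers. Almost all remaining labels are full, so we can count them through their points.

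**Theorem 9.** *On every stream that satisfies the promise, `BOCA` opens at most $k+s$ labels.*

*Proof.* Consider the patches at the end of the stream. Call a patch *unspent* if it stores a vacant label. Let $A(P)$ be the set of labels that $P$ owned at the last moment when it was a light cell. It includes all labels that $P$ stores afterwards.

*Claim. Let $P$ be an unspent $j$-patch. Every call `FETCH`$(y,i)$ with $i<j$ and $d(y,P)\le2D_j+10R_i$ returns a label in $A(P)$.*

We prove this by induction over the calls. Note that $d(y,P)\le4D_j$, since $10R_{j-1}=2D_j$.

Suppose first that the call precedes the freezing of $P$, or that $P$ never freezes. The point $y$ is $j$-dense, so $y\in P$. The returned label is owned by a light $j$-cell contained in $P$, and Lemma 4(d) puts it in $A(P)$.

Suppose next that $P$ is already frozen. By Lemma 4(e), it stores a vacant label at the time of the call. So the call takes a label from some level $\ell$ with $i<\ell\le j$. If $\ell=j$, the label comes from $P$, the only $j$-patch within $4D_j$ of $y$. If $\ell<j$, the label was placed by an earlier call `FETCH`$(y',\ell)$ with $d(y,y')\le4D_\ell+R_\ell$. Then
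$$d(y',P)\le2D_j+10R_{\ell-1}+4D_\ell+R_\ell\le2D_j+10R_\ell ,$$
and the induction hypothesis applies. This proves the claim.

Scan the unspent patches by decreasing level. Keep a patch unless, for some $j$, it is within $2D_j$ of an already kept $j$-patch. Let $A$ be the union of the sets $A(P)$ over the kept patches. Let $Q$ be the set of reference centers that lie within $D_j$ of a kept $j$-patch, for some $j$. The kept patches are disjoint, and no center qualifies for two of them. Lemma 7 therefore gives
$$|A|\le|Q|+\sigma/8. \tag{4}$$

Call a label *exceptional* if a hub holds it at the end, or held it while moving down to level $0$. Each hub accounts for at most two such labels. By Lemma 8, there are at most $\sigma/4$ of them.

**Vacant labels.** Every label that ends vacant is exceptional or lies in $A$. Indeed, if no hub holds it, it is stored in an unspent $\ell$-patch $P'$. If $P'$ was kept, we are done. Otherwise $P'$ is within $2D_j$ of a kept $j$-patch $P$, and $j>\ell$ by Lemma 4(a). The label's position is within $2D_j+R_\ell$ of $P$, so the claim applies to the call that placed it.

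**Points served by $Q$.** Suppose that $c^*(x)\in Q$, that $d^*(x)\le D_0$, and that $x$ is served at level $0$. We show that its label is exceptional or lies in $A$. The point $x$ is $0$-dense and lies within $2D_j$ of some kept $j$-patch $P$.

*Case 1: $j=0$.* If $P$ was not frozen when $x$ was assigned, then $x\in P$ and its label lies in $A(P)$. Otherwise the $0$-cell of $x$ is heavy, and line 9 assigns $x$ to a label stored in $P$.

*Case 2: $j\ge1$.* The label of $x$ has level $0$ and a position $y$ within $10R_0$ of $x$. Unless it is exceptional, it was placed there by `FETCH`$(y,0)$. Since $d(y,P)\le2D_j+10R_0$, the claim applies.

**Counting.** The labels that are neither exceptional nor in $A$ are thus full, and they contain only three kinds of points.

- Points with $c^*(x)\notin Q$. There are at most $(k-|Q|)\gamma$ of these.
- Points with $d^*(x)>D_0$. By (1), there are at most $\tau_0\sigma/8\le\gamma\sigma/8$ of these.
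- Points that are $0$-sparse or exported at level $0$. By Lemma 1(a), there are at most $2k$ patches of level $0$. Lemmas 1(b) and 6 bound the number of these points by
$$2k\tau_0+54kL^2\tau_0\le56kL^2\tau_0\le4k\gamma/L\le\gamma\sigma/4 .$$

We divide these counts by $\gamma$, and add (4) and the exceptional labels. The total number of labels is at most
$$\Big(k-|Q|+\frac\sigma8+\frac\sigma4\Big)+\Big(|Q|+\frac\sigma8\Big)+\frac\sigma4=k+\frac{3\sigma}4<k+s+1.\qquad\square$$

**Theorem 10.** *On every stream that satisfies the promise, the cost of `BOCA` is*
$$O\Big(\big(\tfrac k{s+1}\big)^{2+3/p}\Big)W\quad\text{for }1\le p<\infty,\qquad O\Big(\tfrac k{s+1}\Big)W\quad\text{for }p=\infty .$$
*The implied constants are absolute. For $p=\infty$, the bound also holds when each center is the first point of its cluster.*

*Proof.* When $x$ is served at level $j$, its label has level at most $j$ and lies within $10R_j$ of $x$. This follows from Lemmas 3 and 4(a).

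For $p=\infty$, we have $J=0$, so labels never move. The cost is at most $10R_0=300LW$. Taking first points as centers at most doubles it, and $L\le17k/\sigma$.

Let $p$ be finite, and let $\delta(x)$ be the distance from $x$ to the final position of its label. A move from level $\ell$ has length at most $10R_\ell$ and lowers the level. Summing the geometric series gives
$$x\text{ is served at level }j\ \Longrightarrow\ \delta(x)\le21R_j. \tag{5}$$
Put $\Gamma=630L\Lambda$, so that $21R_{j+1}=\Gamma D_j$. Note that $kf\le LW^p/2$. For $0\le j<J$, let
$$K_j=\{x:21R_j<\delta(x)\le21R_{j+1}\}.$$
By (5), every point falls under one of three cases.

**Case 1:** $\delta(x)\le21R_0$. Since $n\le k\gamma$, the contribution of these points to $\sum_x\delta(x)^p$ is at most
$$k\gamma(630L)^p\frac f{\tau_0}=14L^3(630L)^pkf\le L^3\Gamma^pW^p .$$

**Case 2:** $x\in K_j$ and $d^*(x)>D_j/2$. Then $\delta(x)\le2\Gamma d^*(x)$. Over all $j$, these points contribute at most $(2\Gamma)^pW^p$.

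**Case 3:** $x\in K_j$ and $d^*(x)\le D_j/2$. We cover these points by $O(k)$ balls over all levels together.

Let $Z$ be the set of locations of the reference centers and the final label positions. By Theorem 9, $|Z|\le3k$. Order $Z$ by farthest-first traversal [5]. Let $r(z)$ be the distance from $z$ to the earlier elements, with $r=\infty$ for the first one. The elements of $Z_t=\{z:r(z)>t\}$ are more than $t$ apart, and every element of $Z$ is within $t$ of $Z_t$.

For $x$ as above, choose $u,v\in Z_{D_j/2}$ within $D_j/2$ of $c^*(x)$ and of the final position of its label, respectively. Then
$$d(x,u)\le D_j,\qquad 0<d(u,v)\le22R_{j+1}.$$
Let $M_j$ be the set of all $u$ obtained in this way, and fix one partner $v$ for each. Put $Y_j=Z_{D_j/2}\setminus Z_{44R_{j+1}}$.

The elements of $M_j\setminus Y_j$ lie in $Z_{44R_{j+1}}$. By the separation of that set, their partners are distinct and lie in $Y_j$. Hence $|M_j|\le2|Y_j|$. Since $44R_{j+1}<D_{j+3}/2$, each element of $Z$ lies in at most three sets $Y_j$. Therefore $\sum_j|M_j|\le18k$.

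By (5), each point of $K_j$ is $j$-sparse or was exported at level $j$. The ball $B(u,D_j)$ meets at most one $j$-patch. By Lemmas 1(b) and 6, it contains at most $28L^2\tau_j$ points of $K_j$. Each has $\delta(x)^p\le\Gamma^pD_j^p=\Gamma^pf/\tau_j$. So Case 3 contributes at most
$$18k\cdot28L^2\Gamma^pf\le252L^3\Gamma^pW^p .$$

Adding the three cases, the cost is at most $(2^p+253L^3)^{1/p}\,\Gamma W=O(L^{2+3/p})W$. □

For $0<\varepsilon<1$, the choice $s=\lfloor\varepsilon k\rfloor$ gives $k/(s+1)<1/\varepsilon$. This yields the stated bounds for $(1+\varepsilon)k$ clusters. Every prefix of the stream also satisfies the promise, so both theorems hold at all times.

## 6 Lower Bound and Discussion

The following construction combines alternating paths, familiar from online matching [7], with the use of remote points to penalize extra labels [14].

**Theorem 11.** *Let $p\in[1,\infty]$ and $k\ge8(s+1)$. Every algorithm for the budgeted online problem, even a randomized one, has ratio at least $k/(32(s+1))$. This holds on the real line with $\gamma=2$ and $n=2k$.*

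*Proof.* Put $g=4\sigma$ and $m=\lfloor k/(2g)\rfloor\ge1$. Take $g$ translates of $\{0,1,\dots,2m+1\}$ at mutual distance at least $2m+1$. In round $0$, one point arrives at each of $1,\dots,2m$ in every translate. In each of rounds $1,\dots,m$, one point arrives at $0$ and one at $2m+1$ in every translate.

After round $r$, the points can be split into $g(m+r)\le k$ pairs. In each translate, $m$ pairs have length $1$ if $r$ is even, and $m+1$ do if $r$ is odd. All other pairs have length $0$. With midpoints as centers, the cost is at most
$$W=\tfrac12\big(2g(m+1)\big)^{1/p}.$$
Let the stream $X_r$ consist of rounds $0,\dots,r$, followed by $k-g(m+r)$ pairs of coincident points. These pairs lie at distance at least $\Delta$ from each other and from the rest. Every $X_r$ has $2k$ points and satisfies the promise.

Suppose that the algorithm has a finite ratio $\rho$. If it has used more than $g(m+r)+s$ labels after round $r$, too few unused labels remain for the remote pairs of $X_r$. Some label then receives two points at distance at least $\Delta$, at cost at least $\Delta/2$. So this event has probability at most $2\rho W/\Delta$. Its probability does not depend on $\Delta$, and is therefore $0$.

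Almost surely, then, at most $2s$ labels hold a single point after each round. Of the $2g$ points of a round $r\ge1$, at most $2s$ join older labels and at most $2s$ stay alone. Hence at least $g$ of them share a label with another point of the same round. Such points are at least $2m+1$ apart. By convexity, the cost on $X_m$ is at least $\frac12(2m+1)(gm)^{1/p}$. Thus
$$\rho\ge(2m+1)\Big(\frac m{2(m+1)}\Big)^{1/p}\ge\frac{m+1}4\ge\frac k{32\sigma}.\qquad\square$$

Two known examples show that a deterministic algorithm with $K=k+s$ labels needs both concessions of our model. In each, the capacity is taken to be at least $n$.

**Need for a budget [11, 14]:** Let $k\ge2$, and present $\Delta,\Delta^2,\dots$ on the line until some point $\Delta^t$ receives an old label. This happens with $t\le K+1$. The cost is at least $(\Delta^t-\Delta^{t-1})/2$, while the optimum is at most $K\Delta^{t-1}$. The ratio is unbounded as $\Delta$ grows.

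**Need for movable centers when $p<\infty$ [4, 13]:** For $i=0,\dots,K$ and a large integer $a$, present a batch of $a^i$ points at $a^{-i/p}$. One center at $0$ has cost $W=(K+1)^{1/p}$. Some batch $i\ge1$ opens no label. If each center is the first point of its cluster, that batch alone has cost at least $a^{1/p}-1$, which is unbounded.

## 7 Conclusion

Given a cost budget and movable centers, hard capacities and irrevocable assignments do not force an online algorithm to open extra clusters. In adversarial order, $k$ clusters suffice for a ratio polynomial in $k$, and $(1+\varepsilon)k$ clusters suffice for a ratio polynomial in $1/\varepsilon$. Polynomial dependence is necessary, and for $k$-center our upper and lower bounds agree up to a constant. For finite $p$, the optimal exponent lies between $1$ and $2+3/p$, and determining it remains open. `BOCA` also keeps the whole stream in memory, so a version with small memory would be of interest. Another direction is the group fairness constraints raised in [6].
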